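# On Almost-Linear Time Generation with Diffusion Transformers (DiTs): Deterministic Samplers and Sharp Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to draw one sample from a diffusion transformer (DiT) on $L$ tokens. We show that an entire generation can be much cheaper than one accurate forward pass, even for deterministic samplers such as flow matching and DDIM. Consider a DiT of constant depth and width $L^{o(1)}$, with analytic activations and attention logits of size $o(\log L)$. Suppose that its steps are small and that its Lipschitz constant, integrated over sampling time, is $o(\log L)$.

Algorithmically, we sample its output distribution to total variation error $1/\mathrm{poly}(L)$ in total time $L^{1+o(1)}$, for any polynomial number of steps. The algorithm runs the network on only $L^{o(1)}$ tokens at a time and never learns the initial noise behind its output. In the same class, computing the output for a given initial noise takes time $L^{2-o(1)}$ under the Strong Exponential Time Hypothesis (SETH).

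Conversely, under SETH, sampling itself takes time $L^{2-o(1)}$ if the integrated Lipschitz constant reaches $3\ln L+1$, or if the logits are $\omega(\log L)$. With ReLU activations and pair biases, it takes time $\Omega(L^{3/2}/\log^2L)$ unconditionally.

## 1 Introduction

We study the computational limits of generation with DiTs [Peebles and Xie, 2023]. A DiT turns Gaussian noise into a sample by applying a transformer $N$ times, at a cost of order $NL^2$.

Hu et al. [2024] ask whether latent DiTs can be made faster with no loss of quality. They measure quality by the total variation distance of the generated distribution. They measure cost by the time to approximate one forward pass to accuracy $1/\mathrm{poly}(L)$. Building on Alman and Song [2023], they obtain almost-linear time when the head dimension is $O(\log L)$ and the entries are $o(\sqrt{\log L})$, and hardness for larger entries.

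These two measures do not match. Preserving the generated distribution only requires an output with the right law, and this might be possible without any accurate forward pass.

> **Question 1.** Can the output of a DiT be sampled in less time than one forward pass takes?

Subsampling the keys is the obvious shortcut. It gives error $\delta$ per token in time about $L/\delta^2$. However, a shift of size $\delta$ in each of $L$ Gaussian tokens is visible in total variation unless $\delta\lesssim L^{-1/2}$, which restores the quadratic cost. One may hope to hide the error in the fresh noise added at each step, but DDIM [Song et al., 2021] and flow matching [Lipman et al., 2023] add no noise.

> **Question 2.** Is this possible for deterministic samplers, with a total cost that hardly depends on $N$?

> **Question 3.** Which properties of the network decide whether generation is efficient?

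**Contributions.**

- **Almost-Linear Time Generation.** We answer Questions 1 and 2 with an algorithm of total time $L^{1+o(1)}$ (Theorem 3.1). Its main idea is to release the initial noise gradually over the rounds of a Picard iteration. This turns a deterministic flow into a short sequence of Gaussian steps.
- **Sampling versus Evaluation.** In the same class, computing the output for a given initial noise needs essentially quadratic time under SETH (Proposition 4.1). Thus the criterion of logarithmic head dimension belongs to evaluation, and generation does not need it.
- **Sharp Criteria.** For Question 3, we locate two transitions at scale $\log L$: one in the integrated Lipschitz constant (Proposition 4.2) and one in the logits (Proposition 4.3). We also show that smoothness cannot be dropped (Theorem 4.1).

**Organization.** Section 2 sets up the model. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 a discussion. Related works and complete proofs are in the appendix.

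**Notations.** For a real or complex $d\times L$ matrix $X$ with columns $X_i$, let $\|X\|=\max_i\|X_i\|_2$. Let $\Delta(\Omega)$ be the set of probability vectors on a finite set $\Omega$. Let $\Delta_\rho(\Omega)\subset\mathbb C^\Omega$ be the set of vectors at $\ell_1$-distance less than $\rho$ from it. We write $\log$ for the binary logarithm. We often use $\mathrm{TV}(\mathcal N(a,vI),\mathcal N(b,vI))\le\|a-b\|_F/\sqrt v$.

## 2 Background

### 2.1 Samplers

We work in the latent space $\mathbb R^{d\times L}$. A sampler is a recursion

$$X_0\sim\mathcal N(0,I),\qquad X_{n+1}=X_n+\mu_nf_n(X_n)+\sigma_n\Xi_n\qquad(0\le n<N),\tag{2.1}$$

where $\mu_n>0$, $\sigma_n\ge0$, and the $\Xi_n$ are independent standard Gaussian matrices. Terms linear in $X_n$ are part of the network $f_n$. Flow matching and DDIM have $\sigma_n=0$. The sampler of Hu et al. [2024] has $\sigma_n>0$.

### 2.2 Score Network and Transformers

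**Definition 2.1 (DiT with Token Weights).** Let $\pi\in\Delta([L])$. A DiT of depth $K\ge1$ computes the states

$$x_i^0=F_i^0(X_i),\qquad x_i^\ell=F_i^\ell(x_i^{\ell-1},o_i^\ell)\qquad(1\le\ell\le K).$$

The vector $o_i^\ell$ concatenates, over the heads of layer $\ell$, the outputs

$$\frac{\sum_j\pi_je^{z_{ij}}\mathsf v_j}{\sum_j\pi_je^{z_{ij}}},\qquad z_{ij}=\mathsf q_i^\top\mathsf k_j+b_{ij}.$$

Here $\mathsf q_j,\mathsf k_j,\mathsf v_j$ are the coordinate blocks of $x_j^{\ell-1}$ assigned to the head, and $b_{ij}$ is an optional pair bias. Column $i$ of $f(X;\pi)$ consists of the first $d$ coordinates of $x_i^K$. We write $f(X)$ when $\pi$ is uniform.

The tokenwise maps $F_i^\ell$ contain the projections, skip connections, normalization, feed-forward layers, positional encodings and conditioning. They may depend on the step $n$. A sparse $\pi$ corresponds to running the network on a few tokens.

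Fix known parameters $M\ge2$ and $\Lambda\ge1$. The following assumptions apply to every $f_n$.

**Assumption 2.1 (Size and Normalization).** The state dimension, the number of heads, and the time to evaluate one $F_i^\ell$ are at most $M$. For all real $X$ and all $\pi\in\Delta([L])$, the queries, keys and values have norm at most $M$, the logits satisfy $|z_{ij}|\le\Lambda$, and $\|f_n(0;\pi)\|\le M$.

**Assumption 2.2 (Analytic Tokenwise Maps).** Each $F_i^\ell$ extends to a holomorphic $M$-Lipschitz map on the strip $\{z:\|\operatorname{Im}z\|_2<1/M\}$.

**Assumption 2.3 (Small Steps).** For every $\pi\in\Delta([L])$, the map $f_n(\cdot\,;\pi)$ is $1$-Lipschitz in $\|\cdot\|$. Moreover, $\mu_n\le1/10$ and $\sum_n\sigma_n^2\le M$.

The Lipschitz constant $1$ is a normalization: divide $f_n$ by a Lipschitz bound and multiply $\mu_n$ by it. The *stretch*

$$\kappa:=\sum_n\mu_n$$

is then the Lipschitz constant integrated over sampling time.

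**Remark 2.1.** Standard DiT blocks apply layer normalization, with a positive stabilizer, before each projection and each GELU or SiLU layer. For fixed weights, they satisfy Assumptions 2.1 and 2.2 with $M,\Lambda$ independent of $L$. Their Lipschitz constant is then bounded independently of $L$ (Lemma B.3). So a fixed model on a fixed time interval has $\kappa=O(1)$, and its steps are small once their size is below a constant.

**Model of computation.** We count operations on a real RAM with elementary functions and with uniform and Gaussian random numbers. Pair biases, and the partial sums of $\mu_n$ and $\sigma_n^2$, can be read at unit cost.

## 3 Almost-Linear Time Generation

**Problem 1 (DiT Generation, $\mathrm{DiTGen}(\epsilon)$).** Given a sampler (2.1), output a random matrix whose law is within total variation distance $\epsilon$ of the law of $X_N$.

The distance refers to the joint law of all $L$ tokens.

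**Theorem 3.1 (Fast Generation).** Under Assumptions 2.1–2.3, for every $\epsilon\in(0,1/2)$, $\mathrm{DiTGen}(\epsilon)$ can be solved in expected time

$$L\cdot(Me^\Lambda)^{O(K)}\cdot e^{O(\kappa)}\cdot2^{O(\sqrt{\log(L/\epsilon)})}\cdot\log(2N).$$

All implied constants are absolute. The case $\sigma_n=0$ is included.

*Proof Sketch.* Take $\sigma_n=0$. Split the initial noise as $X_0=\xi_0+\dots+\xi_R$, where $\xi_k$ has variance $v_k\asymp4^{-k}$. Run a Picard iteration that adds one piece of noise per round:

$$X_n^{(k)}=\xi_0+\dots+\xi_k+\sum_{s<n}\mu_sf_s(X_s^{(k-1)}).$$

The endpoints $Y_k=X_N^{(k)}$ approach $X_N$ geometrically. They have three useful properties.

1. In round $k+1$, the piece $\xi_{k+1}$ has not yet passed through the network. Given the past, $Y_{k+1}-Y_k$ is therefore exactly $\mathcal N(\Psi_k,v_{k+1}I)$ for some $\Psi_k$. This mean decays like $2^{-k}$, at the same rate as the noise.
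2. The iterates can be read backward from the endpoints: $X_n^{(k)}=Y_k-\sum_{s\ge n}\mu_sf_s(X_s^{(k-1)})$. So $\Psi_k$ is a function of $Y_0,\dots,Y_k$, and the noise itself is never needed.
3. This function is analytic in the weights given to tokens and steps. We combine its values on a few small random subsamples into a bounded estimator of $\Psi_k$ with negligible bias.

The estimator is far too noisy to determine $\Psi_k$. Still, a rejection scheme turns bounded estimates into an exact Gaussian sample with the same mean. We use it to draw $Y_1,\dots,Y_R$ entry by entry. A last tiny perturbation converts closeness in norm into closeness in total variation. Appendix B has the full proof. ∎

**Corollary 3.1.1.** Suppose that $K(\Lambda+\log M)+\kappa=o(\log L)$ and $N\le\mathrm{poly}(L)$. Then $\mathrm{DiTGen}(1/\mathrm{poly}(L))$ is solvable in expected time $L^{1+o(1)}$.

The exponent is optimal because the output has $L$ tokens. Every total variation guarantee for the original sampler passes to the fast one, up to an additive $1/\mathrm{poly}(L)$.

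**Remark 3.1 (Comparing with Existing Works).** The almost-linear algorithms of Alman and Song [2023], Hu et al. [2024] and Liang et al. [2024] need dimension $O(\log L)$ and must be run at each of the $N$ steps. Corollary 3.1.1 allows width $L^{o(1)}$ at constant depth, and its bound covers all the steps together. Chen et al. [2026a] sample accurately from stochastic gradients, given an unbiased oracle and using fresh noise at each iteration. A deterministic DiT supplies neither.

## 4 Provably Efficient Criteria

All hard instances in this section have $d=K=1$, one head, and $\sigma_n=0$. Those in Propositions 4.1–4.3 have no pair biases and satisfy Assumptions 2.1–2.3. We assume SETH for randomized algorithms on the machine in question. The reductions read only $O(\log L)$ bits of each output, so they also apply to a word RAM with rounded outputs.

### 4.1 Computational Limits of Evaluation

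**Proposition 4.1 (Evaluation Is Quadratic).** Assume SETH. For every $\zeta>0$ there is $M=\mathrm{polylog}(L)$ such that no $O(L^{2-\zeta})$-time algorithm computes $X_N$ from $X_0$ to error $L^{-2}$ with probability $2/3$. This holds with $N=\Lambda=1$.

These instances satisfy Corollary 3.1.1. The two results are compatible because our algorithm never produces the $X_0$ that belongs to its output.

### 4.2 Computational Limits of Generation

**Proposition 4.2 (Phase Transition in the Stretch).** Assume SETH. For every $\zeta>0$ there is $M=\mathrm{polylog}(L)$ such that $\mathrm{DiTGen}(1/4)$ has no $O(L^{2-\zeta})$-time algorithm for $\Lambda=1$ and $\kappa\le3\ln L+1$.

Intuitively, a flow with this much stretch can contract the noise until a sample reveals a forward pass. So the dependence on $\kappa$ in Theorem 3.1 must be exponential.

**Proposition 4.3 (Phase Transition in the Logits).** Assume SETH, and let $\Lambda=\omega(\log L)$. For every $\zeta>0$ there is $M=L^{o(1)}$ such that $\mathrm{DiTGen}(1/4)$ has no $O(L^{2-\zeta})$-time algorithm, even for $N=1$.

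**Theorem 4.1 (ReLU Barrier).** Allow ReLU in the tokenwise maps, and keep Assumptions 2.1 and 2.3. Every algorithm for $\mathrm{DiTGen}(1/4)$ reads $\Omega(L^{3/2}/\log^2L)$ pair biases in expectation on some instance with $N=\Lambda=1$ and $M=O(1)$.

*Proof Sketch.* Token $i$ outputs noise plus the absolute value of the mean of row $i$ of a sign table. We draw the row means from one of two distributions with many matching moments. The two cannot be told apart without reading about $L/\log^2L$ entries of the row. A correct sample is so correlated with the hidden choices that about $\sqrt L$ rows must be read this far. Appendix C proves all results of this section. ∎

## 5 Discussion and Concluding Remarks

Generating with a DiT and evaluating it have different fine-grained complexities. For analytic networks with small logits and small stretch, the exponents are $1$ and, under SETH, $2$. The randomness of the initial noise alone creates this gap.

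**Practical Guidance.** The results support the advice of Hu et al. [2024] to normalize queries, keys and values. They remove the need for logarithmic head dimension. They also add two criteria: smooth activations, and flows that do not contract or expand too much.

**Limitations and Future Direction.** The result is asymptotic, and its overhead is far too large for present models. We do not analyze rounding errors, training, or the decoder. Samplers with a few large steps are excluded, and in general they must be (Remark C.1). Our lower bound on the stretch uses a deterministic sampler, so the factor $e^{O(\kappa)}$ may be wasteful when noise is injected. Theorem 4.1 needs pair biases, and we do not know the optimal exponent for deterministic ReLU flows.

# Appendix

## A Related Works

**Fine-Grained Complexity of Transformers.** The closest work is Hu et al. [2024]. Gupta et al. [2025] treat attention at any temperature, and Saha et al. [2026] treat many heads and layers. All three concern evaluation. The interpolation behind Proposition 4.1 is in the spirit of Alman et al. [2020] and Alman and Guan [2024].

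**Diffusion Sampling and Simulation.** For general distributions in dimension $D$, the number of score queries needed is $\widetilde\Theta(\sqrt D)$ [Xun and Price, 2026; Chen et al., 2026b]. Each query there is a full forward pass. Blanchet et al. [2026] simulate multivariate diffusions exactly. Random batch methods [Jin et al., 2020] subsample interactions between particles, with an error that depends on the step size. Shih et al. [2023] use Picard iteration, with the initial noise fixed, to parallelize diffusion sampling.

**Tools.** Lemma B.1 is an instance of Poisson rejection sampling [Beskos et al., 2006; Chen et al., 2026a]. Lemma B.2 is a version of iterated bootstrap bias reduction [Hall and Martin, 1988; Jiao and Han, 2020; Koltchinskii, 2021]. Chassagneux et al. [2022] give related expansions for particle systems, and Castin et al. [2024] study attention as a function of the token distribution. The link between smoothness and simulation cost goes back to Nacu and Peres [2005]. The priors in Theorem 4.1 come from Lepski et al. [1999] and Cai and Low [2011]. To our knowledge, sampling a deterministic flow by releasing its initial noise across Picard rounds is new.

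## B Proofs of Section 3

### B.1 Auxiliary Lemmas for Theorem 3.1

**Lemma B.1 (Gaussian from Bounded Estimates).** Let $a,v>0$ be known, and let $U\in[-a,a]$ be a random variable. One can sample $\mathcal N(\mathbb EU,v)$ exactly with an expected $O(1+a^2/v)$ operations and independent copies of $U$.

*Proof.* First let $a=v=1$, and put $\theta=\mathbb EU$. Propose $x$ with density proportional to $e^{-x^2/2+|x|}$. This is a random sign times an $\mathcal N(1,1)$ variable conditioned to be positive. Draw a $\mathrm{Poisson}(2|x|)$ number of copies of $U$, and mark each with probability $(1-U\operatorname{sign}x)/2$. Accept $x$ if no copy is marked, and otherwise start again.

The number of marks is Poisson with mean $|x|-\theta x$. So an accepted $x$ has density proportional to $e^{-x^2/2+\theta x}$. A trial succeeds with probability $e^{\theta^2/2}/\mathbb Ee^{|\mathcal N(0,1)|}\ge1/(2\sqrt e)$ and has constant expected cost.

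In general, let $p=\lceil a^2/v\rceil$. Apply the first case $p$ times to $U/\sqrt{pv}$, add the results, and multiply by $\sqrt{v/p}$. ∎

**Lemma B.2 (Bias Removal).** Let $\rho\le1$ and $m\ge2r$. Let $\Psi$ be holomorphic on $\Delta_\rho(\Omega)$ with $|\Psi|\le1$. Start from $\nu^0\in\Delta(\Omega)$, and let $\nu^{j+1}$ be the empirical distribution of $m$ independent draws from $\nu^j$. Define

$$\widehat\Psi=\sum_{j=1}^r(-1)^{j-1}\binom rj\Psi(\nu^j).$$

Then $|\widehat\Psi|\le2^r$ and $|\mathbb E\widehat\Psi-\Psi(\nu^0)|\le\big(64r^4/(\rho^2m)\big)^r$.

*Proof.* The first bound is immediate. For a smooth function $H$, let

$$\mathcal BH(\nu)=\sum_{\omega_1,\dots,\omega_m}\nu(\omega_1)\cdots\nu(\omega_m)\,H\Big(\frac1m\sum_t\delta_{\omega_t}\Big).$$

Then $\mathbb E\Psi(\nu^j)=\mathcal B^j\Psi(\nu^0)$, so the bias equals $-(I-\mathcal B)^r\Psi(\nu^0)$.

Let $|H|_k$ be the supremum of $|D^jH(\nu)[u_1,\dots,u_j]|$ over $0\le j\le k$, over $\nu\in\Delta(\Omega)$, and over directions of the form $u_t=\delta_{a_t}-\delta_{b_t}$. We claim that

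$$|\mathcal BH-H|_k\le\frac{(k+1)^2}m|H|_{k+2}\qquad(k\le m).\tag{B.1}$$

Fix $j\le k$ and the directions, and put $g=D^jH(\cdot)[u_1,\dots,u_j]$. The function $\mathcal BH$ is a symmetric $m$-linear form evaluated at $(\nu,\dots,\nu)$. Differentiation inserts $u_1,\dots,u_j$ into $j$ of its arguments, which produces a $j$-fold finite difference of $H$. Writing this difference as an integral gives

$$D^j\mathcal BH(\nu)[u_1,\dots,u_j]=\frac{m(m-1)\cdots(m-j+1)}{m^j}\;\mathbb E\,g\Big(\frac1m\sum_{t\le j}(\delta_{b_t}+\theta_tu_t)+\frac1m\sum_{t>j}\delta_{\omega_t}\Big).$$

Here the $\theta_t\sim\mathrm{Unif}[0,1]$ and $\omega_t\sim\nu$ are independent. The prefactor lies in $[1-j^2/m,1]$.

Replace the $m$ summands by $\nu$, one at a time. A difference of two probability vectors is a convex combination of vectors $\delta_a-\delta_b$. So each of the first $j$ replacements changes the expectation by at most $|H|_{j+1}/m$. In every other replacement the first-order Taylor term has mean zero, and the change is at most $|H|_{j+2}/(2m^2)$. The total error is at most $(j^2+j+1)|H|_{j+2}/m$, which proves (B.1).

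Applying (B.1) $r$ times bounds the bias by $(4r^2/m)^r|\Psi|_{2r}$. Cauchy's estimate on a polydisc of radius $\rho/(4r)$ gives $|\Psi|_{2r}\le(4r/\rho)^{2r}$. ∎

**Lemma B.3 (Complex Extension of a DiT).** Let $\mathcal D_\rho=\{X:\|\operatorname{Im}X\|<\rho\}\times\Delta_\rho([L])$, with the norm $\max(\|X\|,\|\pi\|_1)$. Under Assumptions 2.1 and 2.2, there is $A=(Me^\Lambda)^{O(K)}$ with $A\ge M$ such that $f_n$ extends holomorphically to $\mathcal D_{1/A}$, and $f_n$ and $Df_n$ are $A$-Lipschitz there. Under Assumption 2.3, the extension is also $2$-Lipschitz in $X$.

*Proof.* Put $\Gamma=Me^\Lambda$ and $\rho=\Gamma^{-c(K+2)}$ for a large absolute constant $c$. The set $\mathcal D_\rho$ is convex. Each of its points is within $\rho$ of a *real point*, meaning one with $X$ real and $\pi\in\Delta([L])$.

We show by induction that $x_i^\ell$ is holomorphic and $\Gamma^{c(\ell+1)}$-Lipschitz on $\mathcal D_\rho$. The case $\ell=0$ follows from Assumption 2.2.

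For $\ell\ge1$, the states $x_j^{\ell-1}$ are within $\Gamma^{-2c}$ of their values at the nearby real point. Hence queries, keys and values have norm at most $2M$, and each logit moves by at most $3M\Gamma^{-2c}$. For large $c$ this gives $|e^{z_{ij}}|\le2e^\Lambda$. The softmax denominator is at least $e^{-\Lambda}$ at the real point and moves by $O(\Gamma^{1-2c})$. So its modulus is at least $e^{-\Lambda}/2$.

Since $\|\pi\|_1\le2$, the quotient rule bounds the derivative of $(x_i^{\ell-1},o_i^\ell)$ by $\Gamma^{c\ell+O(1)}$, where the $O(1)$ depends on neither $c$ nor $L$. For large $c$ this is at most $\Gamma^{c(\ell+1)}/M$. The argument of $F_i^\ell$ is therefore within $1/M$ of a real vector, and Assumption 2.2 completes the induction.

Let $A_0=\Gamma^{c(K+1)}$ and $A=4A_0/\rho$. By Cauchy's estimate, $Df_n$ is $(2A_0/\rho)$-Lipschitz on $\mathcal D_{\rho/2}$. Under Assumption 2.3, at a real point $D_Xf_n$ has norm at most $1$ on real directions, and hence at most $\sqrt2$ on complex ones. On $\mathcal D_{1/A}$ its norm is thus at most $\sqrt2+1/2<2$. ∎

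**Lemma B.4 (Small Shifts of the Output).** Let $\sigma_n=0$ for all $n$. If $u\in\mathbb R^{d\times L}$ satisfies $\delta:=e^{2\kappa}\|u\|\le1$, then

$$\mathrm{TV}(X_N,X_N+u)^2\le dL(1+\kappa A)\,\delta.$$

*Proof.* Each map $x\mapsto x+\mu_nf_n(x)$ is a diffeomorphism. Its inverse has Lipschitz constant at most $(1-\mu_n)^{-1}\le e^{2\mu_n}$. If $x_0,\dots,x_N=y$ is the trajectory ending at $y$, the density $p$ of $X_N$ satisfies

$$\ln p(y)=\text{const}-\tfrac12\|x_0\|_F^2-\sum_n\ln\det\big(I+\mu_nDf_n(x_n)\big).$$

Replacing $y$ by $y-u$ moves each $x_n$ by at most $\delta$. For $y\sim p$, the quadratic term changes by at most $L(\sqrt d\,\delta+\delta^2/2)\le2dL\delta$ in expectation. The trace of an operator is at most $dL$ times its norm, so by Lemma B.3 the $n$-th log-determinant changes by at most $\frac{10}9dL\mu_nA\delta$. Thus $\mathrm{KL}(X_N\,\|\,X_N+u)\le2dL(1+\kappa A)\delta$. Pinsker's inequality finishes the proof. ∎

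### B.2 The Reweighted Backward Iteration

Split the steps greedily into consecutive windows $W_1,\dots,W_J$ with weights $h_w=\sum_{s\in W_w}\mu_s\le1/10$. Two adjacent windows weigh more than $1/10$ together, so $J\le20\kappa+1$.

Let $\Omega=[L]\times W_1\times\dots\times W_J$. An element of $\Omega$ is a token together with one step from each window. For $\nu\in\mathbb C^\Omega$, let $\pi(\nu)$ be its marginal on $[L]$. For $s\in W_w$, let $\mu_s(\nu)$ be $h_w$ times the mass that its marginal on $W_w$ gives to $s$.

Let $\nu^*$ be the product law that is uniform on $[L]$ and gives $s\in W_w$ probability $\mu_s/h_w$. Then $\pi(\nu^*)$ is uniform and $\mu_s(\nu^*)=\mu_s$.

Given real matrices $Y_0,\dots,Y_k$, set $g_s^{(-1)}=0$ and define, for $0\le j\le k$,

$$X_n^{(j)}=Y_j-\sum_{s\ge n}\mu_s(\nu)\,g_s^{(j-1)},\qquad g_n^{(j)}=f_n\big(X_n^{(j)};\pi(\nu)\big).\tag{B.2}$$

Put

$$\Psi_k(\nu)=\sum_s\mu_s(\nu)\big(g_s^{(k)}-g_s^{(k-1)}\big).$$

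Call $Y_0,\dots,Y_k$ *$B$-tame* if $\|Y_j-Y_{j-1}\|\le B2^{-j}$ for all $0\le j\le k$, where $Y_{-1}=0$.

**Lemma B.5 (Uniform Analyticity).** Let $B\ge1$. Suppose that $Y_0,\dots,Y_k$ is $B$-tame and that $\|f_n(0;\pi)\|\le B$ for all $n$ and all $\pi\in\Delta([L])$. Put $\rho=1/(8^JA^2B)$. Then $\Psi_k$ is holomorphic on $\Delta_\rho(\Omega)$, and $\|\Psi_k\|\le2^{J-k}B$ there.

*Proof.* For $\nu\in\Delta_\rho(\Omega)$ and each window, $\sum_{s\in W_w}|\mu_s(\nu)|\le(1+\rho)/10\le1/8$.

*Decay.* Suppose for now that the iterates stay in the strip $\|\operatorname{Im}X\|<1/A$. This is automatic for $\nu\in\Delta(\Omega)$. Let $e_w^{(j)}=\max_{n\in W_w}\|g_n^{(j)}-g_n^{(j-1)}\|$. Lemma B.3 gives $e_w^{(0)}\le2B+A\rho\le4B$ and, for $j\ge1$,

$$e_w^{(j)}\le2B\,2^{-j}+\frac14\sum_{w'\ge w}e_{w'}^{(j-1)}.$$

Since $1+\frac12\sum_{w'=w}^J2^{J-w'+1}=2^{J-w+1}$, induction on $j$ yields

$$e_w^{(j)}\le2B\,2^{-j}\,2^{J-w+1}.\tag{B.3}$$

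Summing over $j$ gives $\|g_n^{(j)}\|\le2^{J+2}B$. Summing over $w$ gives $\|\Psi_k\|\le\frac18\sum_we_w^{(k)}\le2^{J-k}B$.

*The iterates stay in the strip.* Choose $\bar\nu\in\Delta(\Omega)$ with $\|\nu-\bar\nu\|_1<\rho$. Let $\gamma_w^{(j)}$ be the maximum over $n\in W_w$ of the distance between the iterates $X_n^{(j)}$ for $\nu$ and for $\bar\nu$. Then $\gamma_w^{(0)}=0$.

Suppose that round $j-1$ lies in the strip. In (B.2), change first the argument of $f_s$, then $\pi$, and then $\mu_s$, from their values at $\nu$ to their values at $\bar\nu$. Lemma B.3 and the bound on $g$ at $\bar\nu$ give

$$\gamma_w^{(j)}\le\frac14\sum_{w'\ge w}\gamma_{w'}^{(j-1)}+\tau,\qquad\tau:=J\rho\Big(\frac A8+\frac{2^{J+2}B}{10}\Big).$$

By induction, $\gamma_w^{(j)}\le2^{J-w+1}\tau\le2^J\tau<8^J\rho AB=1/A$. The iterates for $\bar\nu$ are real, so round $j$ also lies in the strip. Thus $\Psi_k$ is a finite composition of holomorphic maps, and (B.3) holds on all of $\Delta_\rho(\Omega)$. ∎

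### B.3 Main Proof of Theorem 3.1

Put $Q=Ae^\kappa L/\epsilon$. For absolute constants $c_1,c_2,c_3$ chosen in Step 4, set

$$\eta=Q^{-c_1},\qquad R=\lceil c_2\log Q\rceil,\qquad r=\lceil c_3\sqrt{\log Q}\,\rceil,$$

$$\beta=10M\sqrt{\log Q},\qquad B=3\beta e^{2\kappa},\qquad m=\lceil2^{r+6}r^4\rho^{-2}\rceil,$$

where $\rho$ is as in Lemma B.5. By decreasing $\epsilon$ by a constant factor, we may assume that $Q$ is large and $R+1\le Q$.

**Step 1. Remove the injected noise.** Let $Z_n=\sum_{s<n}\sigma_s\Xi_s$. Given $Z$, the process $X_n-Z_n$ is a deterministic sampler with networks $f_n(\cdot+Z_n)$. We sample its endpoint and add $Z_N$.

Each token's path in $Z$ is a Brownian motion observed at known times in $[0,M]$. We generate its values on demand, conditionally on the nearest values already stored. This has the same law as drawing $Z$ in advance, and costs $O(d+\log(2N))$ per access.

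By the reflection principle and a union bound, $\max_n\|Z_n\|\le\beta$ except with probability $\epsilon/10$. Fix such a $Z$, and write $f_n$ for the shifted networks. They satisfy $\|f_n(0;\pi)\|\le2\beta$. Lemmas B.3 and B.4 are unaffected by real shifts.

**Step 2. The ideal process.** Let $v_k=4^{-k}/\sum_{j=0}^R4^{-j}$, so that $\frac344^{-k}\le v_k\le4^{-k}$. Take independent $\xi_k\sim\mathcal N(0,v_kI)$ for $0\le k\le R$, and put $\xi_k=0$ for $k>R$. Then $X_0=\sum_k\xi_k$ is standard Gaussian. With $g_s^{(-1)}=0$, define

$$X_n^{(k)}=\sum_{j\le k}\xi_j+\sum_{s<n}\mu_sg_s^{(k-1)},\qquad g_n^{(k)}=f_n(X_n^{(k)}),\qquad Y_k=X_N^{(k)}.$$

Subtracting the formula for $X_n^{(k)}$ from that for $Y_k$ shows that these iterates satisfy (B.2) with $\nu=\nu^*$. Hence

$$Y_0=\xi_0,\qquad Y_{k+1}=Y_k+\Psi_k(\nu^*)+\xi_{k+1}.\tag{B.4}$$

Here $\Psi_k(\nu^*)$ is a function of $Y_0,\dots,Y_k$, and $\xi_{k+1}$ is independent of them.

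Except with probability $\epsilon/10$, we have $\|\xi_k\|\le\beta2^{-k}$ for all $k$. Let $t_n=\sum_{s<n}\mu_s$. On this event we claim that

$$\|g_n^{(k)}-g_n^{(k-1)}\|\le3\beta\,2^{-k}e^{2t_n}.$$

For $k=0$ this holds because $\|f_n(\xi_0)\|\le3\beta$. For $k\ge1$, the induction hypothesis gives

$$\|X_n^{(k)}-X_n^{(k-1)}\|\le3\beta\,2^{-k}\Big(1+\sum_{s<n}2\mu_se^{2t_s}\Big)\le3\beta\,2^{-k}e^{2t_n},$$

and the claim follows because $f_n$ is $1$-Lipschitz.

Taking $n=N$ shows that $(Y_k)$ is $B$-tame. The iterates converge, and their limit is the trajectory of the sampler from $X_0$. Therefore

$$\|X_N-Y_R\|\le B2^{-R}.\tag{B.5}$$

**Step 3. The algorithm.** Draw $Y_0\sim\mathcal N(0,v_0I)$. For $k=0,\dots,R-1$, handle each of the $dL$ entries independently as follows.

1. Let $U$ be the estimator of Lemma B.2 for this entry of $\Psi_k$, started at $\nu^0=\nu^*$. Clip it to $[-a_k,a_k]$, where $a_k=2^{r+J-k}B$.
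2. Use Lemma B.1 to draw the corresponding entry of $Y_{k+1}-Y_k$ from $\mathcal N(\mathbb EU,v_{k+1})$.

Return $Y_R+\eta G$, where $G$ is a fresh standard Gaussian matrix.

**Step 4. Accuracy.** On a tame history, Lemmas B.2 and B.5 show that the clipping is inactive and that each entry has bias at most $2^{J-k}B\,2^{-r^2}$. So the algorithm's transition is within total variation $3\sqrt{dL}\,2^JB\,2^{-r^2}$ of (B.4).

We make three comparisons. First, couple the algorithm with the ideal process round by round. Second, compare the ideal $Y_R+\eta G$ with $X_N+\eta G$, conditionally on the $\xi_k$, using (B.5). Third, compare $X_N+\eta G$ with $X_N$, conditionally on $G$, using Lemma B.4. Here $\|G\|\le\beta$ except with probability $\epsilon/10$.

The exceptional events, counting the one for the $\xi_k$ twice, contribute at most $4\epsilon/10$. The total error is thus at most

$$\frac{4\epsilon}{10}+3R\sqrt{dL}\,2^JB\,2^{-r^2}+\frac{\sqrt L\,B2^{-R}}\eta+\sqrt{dL(1+\kappa A)e^{2\kappa}\eta\beta}.$$

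The quantities $d,L,A,B,\beta,2^J,e^\kappa,1/\epsilon$ are all at most $Q^{O(1)}$. Choose $c_1$ so that $e^{2\kappa}\eta\beta\le1$ and the last term is at most $\epsilon/5$. Then choose $c_2$ and $c_3$ so that each of the two middle terms is at most $\epsilon/5$. The error is at most $\epsilon$.

**Step 5. Running time.** Finding the windows, or drawing from $\nu^*$, takes time $O(J\log(2N))$ by binary search.

Let $\nu$ have at most $m$ atoms. Then at most $m$ tokens serve as keys, and at most $mJ$ steps have nonzero weight. To compute column $i$ of $\Psi_k(\nu)$, we run (B.2) only on these steps, and only on these tokens together with token $i$. So one copy of $U$ costs $(rmJRKM)^{O(1)}\log(2N)$.

Because of the clipping, each of the $RdL$ calls to Lemma B.1 uses an expected $O(4^{r+J}B^2)$ copies, on every history. The expected total time is

$$L\cdot(Ae^\kappa)^{O(1)}\cdot2^{O(\sqrt{\log Q})}\cdot\log(2N).$$

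Finally, $\sqrt{\log Q}\le\log(Ae^\kappa)+\sqrt{\log(L/\epsilon)}$ and $A=(Me^\Lambda)^{O(K)}$. This completes the proof. ∎

## C Proofs of Section 4

Throughout this appendix, $L=2n$.

### C.1 Auxiliary Construction

We use the following consequence of SETH [Williams, 2005]. For every $\zeta>0$ there is $c$ such that no randomized $O(n^{2-\zeta})$-time algorithm solves Orthogonal Vectors (OV): given $u_1,\dots,u_n,w_1,\dots,w_n\in\{0,1\}^{c\log n}$, decide whether $u_i^\top w_j=0$ for some $i,j$.

Split the coordinates into $g$ blocks of nearly equal size. Let $\phi(u)$ concatenate the one-hot encodings of the blocks of $u$. Let $\psi(w)$ concatenate, over the blocks, the indicator vectors of all patterns orthogonal to that block of $w$. These vectors have dimension at most $2gn^{c/g}$. The number $t_{ij}=\phi(u_i)^\top\psi(w_j)\in\{0,\dots,g\}$ equals $g$ exactly when $u_i^\top w_j=0$.

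For parameters $\alpha,\gamma$, give token $i\le n$ the query $(\alpha\phi(u_i),\gamma)$, the key $(\psi(w_i),1)$, and the value $0$. Give the other $n$ tokens zero queries and keys, and the value $1$. The map $F_i^0$ appends these constants to $X_i$. For $i\le n$, the attention output is

$$o_i=\frac n{n+E_i},\qquad E_i=\sum_{j\le n}e^{\alpha t_{ij}+\gamma}.\tag{C.1}$$

It does not depend on $X$. All tokenwise maps in Section C.2 are affine.

**Lemma C.1.** Let $g=\lceil\log n/(4\log\log n)\rceil$ and $\gamma=0$. Suppose that the outputs (C.1) are known to error $O(n^{-2})$ for $\alpha=s/g^2$, $s=0,\dots,g$. Then OV can be decided in further time $n^{1+o(1)}$. These networks have logits in $[0,1]$, and their width and norms are $\mathrm{polylog}(n)$.

*Proof.* The last claim follows from $st_{ij}\le g^2$ and $n^{c/g}\le(\log n)^{4c}$.

Let $y_t=e^{t/g^2}$, so that the $s$-th network has $E_i(s)=\sum_jy_{t_{ij}}^s$. Write

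$$P(y)=\prod_{t=0}^{g-1}\frac{y-y_t}{y_g-y_t}=\sum_{s=0}^gP_sy^s.$$

Then $\sum_sP_sE_i(s)$ counts the indices $j$ with $t_{ij}=g$. Since $y_t\le e$ and $y_g-y_t\ge g^{-2}$, we have $\sum_s|P_s|\le(4g^2)^g=n^{1/2+o(1)}$.

As $o_i\ge1/4$, each $E_i(s)$ is known to error $O(1/n)$. So each count is known to error $o(1)$. ∎

### C.2 Proofs of Propositions 4.1–4.3

*Proof of Proposition 4.1.* Use the networks of Lemma C.1 with $f(X)=o-X$, which is $1$-Lipschitz for every $\pi$. Take one step of size $1/10$. Then $o=10X_1-9X_0$, so the assumed algorithm gives $o$ to error $O(n^{-2})$. Entrywise medians of $O(\log n)$ runs make all $g+1$ answers accurate with high probability. This solves OV in time $n^{2-\zeta+o(1)}$, which contradicts SETH for large $c$. ∎

*Proof of Proposition 4.2.* Use the same networks with $N=\lceil30\ln L\rceil$ steps of size $1/10$. Then $\kappa\le3\ln L+1$ and

$$X_N-o=0.9^N(X_0-o),\qquad0.9^N\le L^{-3}.$$

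So $\|X_N-o\|\le L^{-2}$ with probability tending to $1$. A solution of $\mathrm{DiTGen}(1/4)$ has this property with probability at least $2/3$. Conclude as before. ∎

**Remark C.1.** One step of size $\mu_0=1$ gives $X_1=o$, and the same argument applies. Hence Theorem 3.1 needs some bound on the step size.

*Proof of Proposition 4.3.* Let $g=\lfloor\min(\Lambda/(3\ln n),\log n)\rfloor$, $\alpha=3\ln n$, and $\gamma=(2-3g)\ln n$. The logits are at most $\Lambda$ in absolute value. Since $g\to\infty$, the width and norms are $n^{o(1)}$.

An orthogonal pair contributes $n^2$ to $E_i$, and any other pair contributes at most $1/n$. So $o_i\le1/n$ if $u_i$ has an orthogonal partner, and $o_i\ge n/(n+1)$ otherwise.

Take $f=(10\ln n)\,o$ and one step of size $1/10$, so that $X_1=X_0+(\ln n)\,o$. With probability tending to $1$, we have $\|X_0\|=O(\sqrt{\ln n})$. Test whether one of the first $n$ output tokens is below $(\ln n)/2$. Applied to a solution of $\mathrm{DiTGen}(1/4)$, this decides OV with probability at least $2/3$. ∎

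### C.3 Proof of Theorem 4.1

We use the following fact, which combines Lemma 1 of Cai and Low [2011] with Bernstein's bound on the polynomial approximation of $|t|$, also stated there. There is $c_0>0$ such that, for every even $k\ge2$, two probability measures $P_+,P_-$ on $[-1,1]$ have equal moments up to order $k$ and satisfy

$$\int|t|\,dP_+-\int|t|\,dP_-\ge c_0/k.$$

**The network.** Given signs $y\in\{\pm1\}^{L\times n}$, set $b_{i,2j-1}=\ln(1+y_{ij}/2)$ and $b_{i,2j}=\ln(1-y_{ij}/2)$. Use zero queries and keys, the value $+1$ on odd tokens, and the value $-1$ on even tokens. Then $o_i=\bar y_i/2$, where $\bar y_i$ is the mean of row $i$.

Let $f_i=20\,\mathrm{ReLU}(o_i)+20\,\mathrm{ReLU}(-o_i)$, and take one step of size $1/10$. The output tokens $V_i$ are independent with laws $\mathcal N(|\bar y_i|,1)$.

**The input distribution.** Put $k=2\lceil\log L\rceil$, $\delta=Ck/\sqrt L$ for a large constant $C$, and $m=\lfloor1/(4\delta^2)\rfloor$. Independently for each row, draw a uniform label $\chi_i\in\{\pm1\}$, then $\theta_i$ with $\theta_i/\delta\sim P_{\chi_i}$, and then independent signs $y_{ij}$ of mean $\theta_i$. Consider the statistic $S=\sum_i\chi_i\operatorname{sign}V_i$.

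**A correct sample makes $S$ large.** The function $h(x)=\mathbb E\operatorname{sign}\mathcal N(x,1)$ is $1$-Lipschitz and satisfies $|h(x)-\sqrt{2/\pi}\,x|\le|x|^3$. Also $\mathbb E|\bar y_i-\theta_i|\le n^{-1/2}$. Hence, for large $C$ and $L$,

$$\mathbb E[\chi_i\operatorname{sign}V_i]\ge\frac{c_0\delta}{\sqrt{2\pi}\,k}-\delta^3-n^{-1/2}\ge\frac{20}{\sqrt L}.$$

The summands of $S$ are independent, so Chebyshev's inequality gives $\Pr[S\ge10\sqrt L]\ge0.99$.

Suppose that an algorithm solves $\mathrm{DiTGen}(1/4)$ with at most $m\sqrt L$ expected reads on every table. Stop it after $5m\sqrt L$ reads, with an arbitrary output. By Markov's inequality, the stopped algorithm satisfies

$$\Pr[S\ge10\sqrt L]\ge0.99-\tfrac14-\tfrac15>\tfrac12.\tag{C.2}$$

**Few reads keep $S$ small.** Given $\theta_i$, the signs in a row are independent and identically distributed. So we may assume that the algorithm reads each row from left to right. This does not change the joint law of the labels and the output.

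Given the label $\pm$, the first $m$ signs of a row have density $\mathbb E_\pm\prod_{j\le m}(1+\theta y_j)$ with respect to the uniform law. By Parseval's identity and moment matching, the squared $L^2$ distance between the two densities is

$$\sum_{s>k}\binom ms\big(\mathbb E_+\theta^s-\mathbb E_-\theta^s\big)^2\le4\sum_{s>k}(m\delta^2)^s\le\tfrac43\,4^{-k}.$$

Their total variation distance is therefore at most $2^{-k}\le L^{-2}$.

Change the input distribution so that the first $m$ signs of each row are independent of its label. Keep the conditional law of the remaining signs given the label and those $m$ signs. This changes any probability by at most $1/L$.

Give the algorithm the first $m$ signs of every row for free. When it reads further in a row, reveal the whole row and its label, and call the row *open*. At most $5\sqrt L$ rows are opened, and they contribute at most $5\sqrt L$ to $S$.

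Given everything revealed and the algorithm's randomness, the labels of the other rows are independent and uniform. Their contribution to $S$ has mean zero and variance at most $L$. By Chebyshev's inequality,

$$\Pr[S\ge10\sqrt L]\le\frac1{25}+\frac1L,$$

which contradicts (C.2). So some table requires more than $m\sqrt L=\Omega(L^{3/2}/\log^2L)$ expected reads. This completes the proof. ∎
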